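# Three Adaptive Controllers for Any Sampling Period: Global Tracking at the Samples for Damped Revolute Robots with Speed-Limited References

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give three zero-order-hold adaptive controllers that achieve global tracking at the sampling instants for *every sampling period* and *every known delay*. They apply to fully actuated revolute robots with viscous friction in every joint, and to references that obey a speed limit set by the friction. No excitation condition and no bound on the parameters is needed. With exact position and velocity samples, the first controller drives the error to zero without any model. The second uses the usual parameterization and makes only $O(\log^2(1/\epsilon))$ errors larger than $\epsilon$. Both tolerate sufficiently small noise. The third needs an analytic model and exact position samples, but no velocities, and its error vanishes after finitely many samples. All three rest on a sampled power balance that reduces tracking to prediction. Their memory grows with time, and no claim is made about real-time cost.

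## 1 Introduction

Global adaptive tracking for Euler–Lagrange (EL) systems is well understood in continuous time [1, 2]. Recently, Cervantes-Pérez et al. [3] combined the power-balance parameterization of [4] with a least-squares estimator, and obtained tracking and parameter convergence under interval excitation. Their experiments use sampled measurements and a held torque, and they list discretization among the causes of the remaining estimation errors. This raises the question of whether global adaptive tracking survives in the sampled loop.

The usual answer is partial. Emulation and approximate discretization give practical convergence from bounded sets of initial states, provided the period is small enough [5, 6]. Energy shaping of the exact sampled model [7] requires that model to be known. General adaptive schemes for nonlinear discrete-time plants [8, 9] assume a compact parameter set and solvability of the known-model problem.

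There are real obstacles. The sampled model of a robot is neither explicit nor linear in the parameters, and sampling can create unstable zeros [10]. For general uncertain Lipschitz systems, no sampled feedback stabilizes the whole class once the period is too long [11].

We prove that for damped revolute robots and speed-limited references there is no such critical period. The designs have three ingredients.

- **M1.** The work done by a held torque is exactly the torque times the sampled displacement. This identity is known [12]. We apply it to the tracking-error energy of the PD+ scheme [13], which also underlies the PID-like controller of [3].
- **M2.** A momentum estimate shows that the energy dissipated during one hold grows at least linearly with the *torque*, from any state.
- **M3.** The torque solves a variational inequality, as in implicit sliding-mode control [14, 15]. A solution exists for every continuous predictor, so the estimated model need not be invertible or stabilizable.

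Under Assumptions 1 and 2 below, the contributions are as follows.

- **C1.** A separation property holds for every period and delay. Torque and velocity are bounded for *any* continuous predictor. If the prediction error is eventually small, the tracking error eventually *equals* it. This is a global nonlinear counterpart of the property behind one-step-ahead adaptive control of linear plants [16].
- **C2.** One controller, which knows only the number of joints and the delay, achieves asymptotic tracking at the samples for all such robots.
- **C3.** A known parameterization gives a polylogarithmic bound on the number of errors. An analytic one gives finite-time tracking from exact position samples.
- **C4.** Without perturbations and for references with bounded jerk, the long-run RMS error in continuous time is $O(h^2)$, where $h$ is the period.

To our knowledge, global exact tracking at the samples for an arbitrary period is new even when the robot is known. Unlike [3], we restrict the reference speed and do not claim parameter convergence. The arm and reference tested in [3] satisfy the restriction.

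Section 2 states the problem and Section 3 proves the separation property. Section 4 presents the three controllers, Section 5 examines their performance and limits, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. We set $[x]_\eta:=|x|$ if $|x|>\eta$, and $[x]_\eta:=0$ otherwise. Also $\partial_uM:=\sum_iu_i\,\partial M/\partial q_i$, $t_k:=kh$ and $x_k:=x(t_k)$. The positive constant $c$ may change from line to line.

## 2 System Dynamics and Control Problem Formulation

### 2.1 System dynamics

We consider the model of [3] with an additional bounded force $d$:

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla U(q)+R\dot q=\tau+d,\qquad q\in\mathbb R^n,\quad |d|\le\bar d. \tag{1}$$

**Assumption 1.** $M$ and $U$ are $C^2$ and $2\pi$-periodic in each coordinate. The matrices $M(q)$ and $R$ are symmetric and positive definite.

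The matrix $C$ is defined by the Christoffel symbols, which gives the following standard identities.

**Property 1.** $C(q,x)y=C(q,y)x$ and $x^\top C(q,y)x=\tfrac12x^\top\partial_yM(q)\,x$.

**Assumption 2.** The reference $q_\star$ is $C^2$, with $\dot q_\star$ and $\ddot q_\star$ bounded. There is $\rho>0$ such that

$$R+\tfrac12\,\partial_{\dot q_\star(t)}M(q)\ge\rho I\qquad\text{for all } q \text{ and } t. \tag{2}$$

Condition (2) is a speed limit that does not involve $h$. It is void when $M$ is constant, and any analog damping in the drives counts toward $R$. Conditions of this type also occur in continuous-time global tracking with bounded torque [17].

### 2.2 Problem formulation

Fix any $h>0$ and any integer $m\ge0$. The torque equals $\tau_k$ on $[t_k,t_{k+1})$. It may depend on earlier torques, on the reference samples up to $t_{k+1}$, and on the measurements taken up to $t_{k-m}$. The delay $m$ is known, and $\tau_k=0$ for $k<m$. The measured values of $q_k$ and $\dot q_k$ are denoted by $\bar q_k$ and $\bar v_k$.

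Let $e:=q-q_\star$. The objective is $e_k\to0$, with $\tau$ and $\dot q$ bounded, from every initial state. The controller knows none of the constants in Assumptions 1 and 2.

## 3 The Sampled Power Balance

Assumptions 1 and 2 hold throughout Sections 3 and 4. In this section, constants depend only on the robot, the reference, $h$ and $\bar d$.

### 3.1 Derivation of a dissipation inequality

Define the error energy $W:=\tfrac12\dot e^\top M(q)\dot e$.

**Lemma 1.** Solutions of (1) under held torques exist for all time. There is $c_0$ such that, if $N\ge1$ and $|\tau|\le N$ on $[0,t]$, then
$$W(t)\le c_0\big(|\dot q(0)|^2+N^2\big).$$

*Proof.* The kinetic energy $T=\tfrac12\dot q^\top M\dot q$ satisfies
$$\dot T=\dot q^\top(\tau+d-\nabla U)-\dot q^\top R\dot q\le cN|\dot q|-\lambda_{\min}\{R\}|\dot q|^2 .$$
Hence $T(t)\le\max\{T(0),cN^2\}$. The claims follow because $M$, $M^{-1}$ and $\dot q_\star$ are bounded. ∎

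The next lemma is the key estimate. Its essential term is $-a|\tau_k|$.

**Lemma 2.** There are $a,b>0$ such that, for every state at $t_k$ and every $\tau_k\in\mathbb R^n$,

$$W_{k+1}-W_k\le\tau_k^\top(e_{k+1}-e_k)-a\Big(|\tau_k|+\sqrt{W_{k+1}}\Big)+b. \tag{3}$$

*Proof.* By Property 1,
$$C(q,\dot q)\dot q=C(q,\dot q)\dot e+C(q,\dot q_\star)\dot e+C(q,\dot q_\star)\dot q_\star .$$
Substituting this in (1) and using Property 1 again gives

$$\dot W=\dot e^\top(\tau-f)-\dot e^\top\big(R+\tfrac12\partial_{\dot q_\star}M\big)\dot e ,$$

where

$$f:=M(q)\ddot q_\star+C(q,\dot q_\star)\dot q_\star+\nabla U(q)+R\dot q_\star-d$$

is bounded. Put $I_k:=\int_{t_k}^{t_{k+1}}|\dot e|^2dt$. Since $\tau$ is constant on the hold, (2) yields

$$W_{k+1}-W_k\le\tau_k^\top(e_{k+1}-e_k)-\rho I_k-\int_{t_k}^{t_{k+1}}\dot e^\top f\,dt. \tag{4}$$

By Young's inequality, the last two terms add up to at most $-\tfrac\rho2I_k+c$.

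It remains to bound $I_k$ from below. The momentum $p=M\dot q$ obeys $\dot p=\tau_k+\beta$, with

$$\beta:=\tfrac12\nabla_q(\dot q^\top M\dot q)-\nabla U-R\dot q+d .$$

Both $|p|$ and $|\beta|$ are at most $c(1+|\dot e|^2)$. For $s\in[0,h]$,

$$p_{k+1}-s\tau_k=p(t_{k+1}-s)+\int_{t_{k+1}-s}^{t_{k+1}}\beta\,dt .$$

Therefore
$$\int_0^h|p_{k+1}-s\tau_k|\,ds\le c(1+I_k).$$
The left side is a norm of $(p_{k+1},\tau_k)\in\mathbb R^{2n}$, and $\sqrt W\le c(1+|p|)$. Equivalence of norms gives

$$|\tau_k|+\sqrt{W_{k+1}}\le c(1+I_k). \tag{5}$$

Combining (4) and (5) proves (3). ∎

### 3.2 Derivation of the control law

A *predictor* at step $k\ge m$ is any continuous map $P_k:\mathbb R^n\to\mathbb R^n$ built from the available data. The value $P_k(\tau)$ is a guess of $q_{k+1}$ if $\tau_k=\tau$.

Given a torque level $N$, choose any $\tau_k$ such that

$$|\tau_k|\le N,\qquad \tau_k^\top\hat e_{k+1}=-N|\hat e_{k+1}|,\qquad \hat e_{k+1}:=P_k(\tau_k)-q_\star(t_{k+1}). \tag{6}$$

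Such a torque always exists. Let $\Pi$ be the projection onto the ball of radius $N$. By Brouwer's theorem, the map $\tau\mapsto\Pi\big(\tau-P_k(\tau)+q_\star(t_{k+1})\big)$ has a fixed point. At that point $-\hat e_{k+1}$ lies in the normal cone of the ball, which is (6).

Define the prediction error $\varepsilon_k:=q_{k+1}-P_k(\tau_k)$, so that

$$e_{k+1}=\hat e_{k+1}+\varepsilon_k .$$

Set $\sigma_k:=0$ if $\hat e_{k+1}=0$, and $\sigma_k:=1$ otherwise. In the first case $e_{k+1}=\varepsilon_k$. In the second case $|\tau_k|=N$, and we call the step *saturated*.

**Lemma 3.** Let $B:=(b/a)^2$ and $N_0:=4(b+B)/a$. If (6) is used with a fixed level $N\ge N_0$ at steps $\kappa,\dots,l$, then

$$\sum_{k=\kappa}^{l}\sigma_k\le\frac4a\left(\frac{W_\kappa}{N}+|e_\kappa|+2\sum_{k=\kappa}^{l}[\varepsilon_k]_{a/4}\right). \tag{7}$$

*Proof.* Within this proof, reset $\hat e_\kappa:=e_\kappa$ and $\varepsilon_{\kappa-1}:=0$. Put
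$$\lambda_k:=[\varepsilon_k]_{a/4}+[\varepsilon_{k-1}]_{a/4},\qquad V_k:=W_k+N|\hat e_k| .$$
Since $|\varepsilon_k-\varepsilon_{k-1}|\le a/2+\lambda_k$, the law (6) gives

$$\tau_k^\top(e_{k+1}-e_k)\le-N|\hat e_{k+1}|+N|\hat e_k|+\tfrac a2|\tau_k|+N\lambda_k .$$

Lemma 2 then implies

$$V_{k+1}+a\sqrt{W_{k+1}}+\tfrac a2|\tau_k|\le V_k+b+N\lambda_k. \tag{8}$$

We claim that $Z_k:=\max\{V_k,B\}$ satisfies

$$Z_{k+1}+\tfrac{aN}4\sigma_k\le Z_k+N\lambda_k. \tag{9}$$

Suppose $\sigma_k=0$, so that $V_{k+1}=W_{k+1}$. If $V_{k+1}\le B$, then (9) is immediate. Otherwise $a\sqrt{W_{k+1}}>b$, and (9) follows from (8).

Suppose $\sigma_k=1$, so that $|\tau_k|=N$. Then (8) gives
$$Z_{k+1}\le V_{k+1}+B\le Z_k+b+B-\tfrac{aN}2+N\lambda_k .$$
This implies (9), because $b+B\le aN/4$.

Summing (9) and using $Z_\kappa-Z_{l+1}\le Z_\kappa-B\le V_\kappa$ proves (7). ∎

### 3.3 The separation property

The threshold $N_0$ is unknown, so the level is tuned online. Let $\bar e_k$ and $\bar\varepsilon_k$ denote $e_k$ and $\varepsilon_k$ computed from the measured positions.

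Start with $N=1$ and $\kappa=m$. Before computing $\tau_k$, and provided $k-m-1\ge\kappa$, test whether

$$\sum_{i=\kappa}^{k-m-1}\sigma_i>N\left(N+|\bar e_\kappa|+\sum_{i=\kappa}^{k-m-1}[\bar\varepsilon_i]_{1/N}\right). \tag{10}$$

If so, replace $N$ by $N+1$ and $\kappa$ by $k$. The test uses only positions measured up to $t_{k-m}$.

**Proposition 1.** Under Assumptions 1 and 2, for every $h>0$ there are $\eta_0,N_1>0$ with the following property. Consider (1), (6) and (10), with any delay, any predictors, any initial state, and $|\bar q_k-q_k|\le\eta_0$.

1. The torque satisfies $|\tau|\le1+\max\{N_1,|\dot q(0)|\}$, and $\dot q$ is bounded.
2. If $\limsup_k|\varepsilon_k|<\eta_0$, then $e_{k+1}=\varepsilon_k$ for all sufficiently large $k$.

*Proof.* Take
$$\eta_0:=\min\Big\{\frac a8,\frac1{2N_0}\Big\},\qquad N_1:=\max\Big\{N_0,\ \frac{16}a,\ 1+\frac{8c_0}a\Big\}.$$

Suppose a level $N\ge\max\{N_1,|\dot q(0)|\}$ is reached at step $\kappa$. Lemma 1 gives $W_\kappa\le2c_0N^2$. If $|\varepsilon_i|>a/4$, then $|\bar\varepsilon_i|>|\varepsilon_i|/2>1/N$. Thus $[\varepsilon_i]_{a/4}\le2[\bar\varepsilon_i]_{1/N}$, and (7) yields

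$$\sum\sigma_i\le\frac{8c_0}aN+\frac12+\frac4a|\bar e_\kappa|+\frac{16}a\sum[\bar\varepsilon_i]_{1/N}.$$

This does not exceed the right side of (10), so the level is never raised again. Part 1 follows from this and Lemma 1.

For part 2, let $N$ be the final level. If $N\ge N_0$, only finitely many terms $[\varepsilon_k]_{a/4}$ are nonzero, so (7) gives $\sum\sigma_k<\infty$.

If $N<N_0$, then $\limsup|\bar\varepsilon_k|<2\eta_0<1/N$, so the right side of (10) is bounded. Since the test never succeeds at the final level, again $\sum\sigma_k<\infty$.

In both cases $\hat e_{k+1}=0$ for all large $k$. ∎

## 4 Three New Sampled-Data Adaptive Controllers

Each controller consists of (6), (10) and a predictor. Proposition 1 bounds torque and velocity before anything has been learned, so the predictor can be analyzed on its own.

The first two controllers share the following setting. Write
$$d=\varphi(q,\dot q)+d_0(t).$$
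The unknown function $\varphi$ is bounded, locally Lipschitz and periodic in $q$. It may represent nonlinear friction. We say that the *perturbation level* is $\delta$ if $d_0$ and the errors in $\bar q_k$ and $\bar v_k$ have norm at most $\delta$. We take $\bar d=1+\sup|\varphi|$ and $\delta\le\min\{1,\eta_0\}$.

For $k\ge m$, define

$$z_k:=(\bar q_{k-m}\bmod2\pi,\ \bar v_{k-m},\ \tau_{k-m},\dots,\tau_k),\qquad y_k:=\bar q_{k+1}-\bar q_{k-m}.$$

The pairs $(z_i,y_i)$ with $m\le i\le k-m-1$ are *available* at step $k$.

Let $F(z)$ be the displacement of (1) over $m+1$ holds, with $d_0=0$ and with the initial state and torques listed in $z$. By Proposition 1 and Lemma 1, all $z_k$ lie in a compact set $\mathcal Z$ that depends neither on $\delta$ nor on the predictors. By Gronwall's inequality, $F$ is Lipschitz on $\mathcal Z$ and

$$|y_k-F(z_k)|\le c_1\delta. \tag{11}$$

In this section, constants may also depend on $m$, on $\varphi$ and on a bound for $|\dot q(0)|$.

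Given a continuous estimate $\hat F_k$ of $F$, we use the predictor

$$P_k(\tau):=\bar q_{k-m}+\hat F_k\big(z_k|_{\tau_k=\tau}\big). \tag{12}$$

Its measured error is $\bar\varepsilon_k=y_k-\hat F_k(z_k)$.

### 4.1 A model-free controller

We use a continuous version of nearest-neighbor prediction, a rule used in adaptive control in [18]. With $i$ ranging over the available pairs, set

$$r_k(z):=\min_i\operatorname{dist}(z,z_i),\qquad \omega_i(z):=\max\{0,\ r_k(z)+1/k-\operatorname{dist}(z,z_i)\},$$

$$\hat F_k(z):=\frac{\sum_i\omega_i(z)\,y_i}{\sum_i\omega_i(z)}. \tag{13}$$

Angles are compared modulo $2\pi$, and $\hat F_k:=0$ if no pair is available. The denominator is at least $1/k$, so $\hat F_k$ is continuous. The controller has no tuning gains and does not use the value of $h$.

**Proposition 2.** Under Assumptions 1 and 2, consider the controller (6), (10), (12), (13). For every $h>0$, $m\ge0$ and initial state, there are $c,\delta_0>0$ such that, at any perturbation level $\delta\le\delta_0$, torque and velocity are bounded and

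$$\limsup_{k\to\infty}|e_k|\le c\,\delta .$$

In particular, if $\delta=0$, then $e_k\to0$ from every initial state.

*Proof.* First, $r_k(z_k)\to0$. Otherwise there would be $\eta>0$ and infinitely many indices, at least $m+1$ apart, with $r_k(z_k)>\eta$. The corresponding points would be pairwise more than $\eta$ apart, which is impossible in the compact set $\mathcal Z$.

The value $\hat F_k(z_k)$ is a convex combination of vectors $y_i$ with $\operatorname{dist}(z_k,z_i)\le r_k(z_k)+1/k$. By (11) and the Lipschitz property of $F$,

$$|\bar\varepsilon_k|\le2c_1\delta+c\big(r_k(z_k)+1/k\big).$$

Hence $\limsup|\varepsilon_k|\le(2c_1+1)\delta$. This is below $\eta_0$ for small $\delta$, and Proposition 1 applies. ∎

### 4.2 A parametric controller with a polylogarithmic error count

Now let $\varphi=0$. As in [3], suppose that $(M,U,R)$ depends linearly on an unknown $\theta\in\mathbb R^w$, through known periodic $C^2$ basis functions. Let $\Theta$ be the open set of parameters $\vartheta$ for which $M_\vartheta(q)>0$ for all $q$ and $R_\vartheta>0$. Let $F_\vartheta$ be the corresponding displacement map.

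Fix a probability measure $\mu$ on $\Theta$ with a continuous positive density. The predictor below adapts the multiscale halving idea of Liu, Paes Leme and Schneider [19], in a form that is continuous in the torque.

For $j\ge0$, let
$$S_{j,k}:=\big\{\vartheta\in\Theta:\ |y_i-F_\vartheta(z_i)|_\infty\le2^{-j}\text{ for all available }i\big\}.$$

Let $G_{j,k}(z)$ be the componentwise interquartile mean of $F_\vartheta(z)$, where $\vartheta$ has the law $\mu$ conditioned on $S_{j,k}$. For a real random variable with quantile function $Q$, this mean is $2\int_{1/4}^{3/4}Q(u)\,du$. Set $G_{j,k}:=0$ if $\mu(S_{j,k})=0$.

The function $G_{j,k}$ is continuous. Indeed, convergence of $z$ implies convergence in distribution of $F_\vartheta(z)$. The quantile functions then converge almost everywhere and, being monotone, are uniformly bounded on $[1/4,3/4]$.

Set $H_{0,k}:=G_{0,k}$. For $j\ge1$, let $H_{j,k}(z)$ be the projection of $G_{j,k}(z)$ onto the cube with center $H_{j-1,k}(z)$ and half-width $3\cdot2^{-j}$. The limit

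$$\hat F_k:=\lim_{j\to\infty}H_{j,k} \tag{14}$$

is uniform, and therefore continuous.

**Proposition 3.** Under Assumptions 1 and 2 and the parameterization above, consider the controller (6), (10), (12), (14). For every $h>0$, $m\ge0$ and initial state, there are $c,\delta_0>0$ such that the following holds at any perturbation level $\delta\le\delta_0$.

Torque and velocity are bounded. For each solution there is $k_0<\infty$ such that, for every integer $\ell\ge0$ with $2^{-\ell}\ge c\delta$,

$$\#\big\{k:\ |e_k|_\infty>5\cdot2^{-\ell}\big\}\le k_0+(m+1)(\ell+1)(2w\ell+c). \tag{15}$$

In particular, if $\delta=0$, then $\sum_k|e_k|^\alpha<\infty$ for every $\alpha>0$.

*Proof.* Fix $\ell$ with $2^{-\ell}\ge(2c_1+1)\delta$. Near $\theta$, the map $\vartheta\mapsto F_\vartheta(z)$ is Lipschitz, uniformly in $z\in\mathcal Z$. By (11), for $j\le\ell$ the set $S_{j,k}$ contains a ball about $\theta$ whose radius is proportional to $2^{-j}$. Thus, for some $c_2\in(0,1)$,

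$$\mu(S_{j,k})\ge c_2\,2^{-jw}\qquad\text{for all }k\text{ and all }j\le\ell. \tag{16}$$

Call step $k$ a *$j$-miss* if $|y_k-G_{j,k}(z_k)|_\infty>2^{-j}$. At least a quarter of the probability lies weakly on each side of an interquartile mean. So after a $j$-miss, the pair $(z_k,y_k)$ eliminates at least a quarter of the mass when it becomes available:
$$\mu(S_{j,k+m+1})\le\tfrac34\,\mu(S_{j,k}).$$

Treat each residue class of $k$ modulo $m+1$ separately. By (16), the number of $j$-misses is at most

$$(m+1)\,\frac{jw\ln2+\ln(1/c_2)}{\ln(4/3)} .$$

The sum of these bounds over $j\le\ell$ is at most $(m+1)(\ell+1)(2w\ell+c)$.

Suppose step $k$ is not a $j$-miss for any $j\le\ell$. Then, for $1\le j\le\ell$,
$$|G_{j,k}(z_k)-G_{j-1,k}(z_k)|_\infty\le3\cdot2^{-j}.$$
By induction, $H_{\ell,k}(z_k)=G_{\ell,k}(z_k)$. The later projections move each component by at most $3\cdot2^{-\ell}$ in total. Hence $|\bar\varepsilon_k|_\infty\le4\cdot2^{-\ell}$, and so $|\varepsilon_k|_\infty\le5\cdot2^{-\ell}$.

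If $\delta_0$ is small enough, some admissible $\ell$ satisfies $5\sqrt n\,2^{-\ell}<\eta_0$. Proposition 1 then gives $e_{k+1}=\varepsilon_k$ except at finitely many steps, which proves (15). The last claim follows by summing over dyadic scales. ∎

### 4.3 A finite-time controller without velocity measurements

Keep the parameterization of Section 4.2. Suppose now that the basis functions are real analytic, as they are for rigid revolute chains. Suppose also that $d=0$ and that only $q_k$ is measured, without error.

The unknown is $\zeta_\star=(\theta,\dot q(0))\in\mathcal O:=\Theta\times\mathbb R^n$. For $\zeta=(\vartheta,v)\in\mathcal O$, let $X_j(\zeta)$ be the position at $t_j$ of the model $\vartheta$, started at $(q(0),v)$ and driven by $\tau_0,\dots,\tau_{j-1}$.

The function
$$\gamma(\zeta):=|\zeta|+1/\operatorname{dist}(\vartheta,\partial\Theta)$$
is continuous and has compact sublevel sets in $\mathcal O$. Choose

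$$\zeta_k\in\arg\min\{\gamma(\zeta):X_j(\zeta)=q_j\text{ for }j\le k-m\},\qquad P_k(\tau):=X_{k+1}(\zeta_k)\big|_{\tau_k=\tau}. \tag{17}$$

A minimizer exists because $\zeta_\star$ is feasible.

We use Frisch's theorem [20]: *the ring of germs of real-analytic functions along a compact cube is Noetherian.* Finiteness arguments of this kind are classical in identifiability theory [21].

**Proposition 4.** Under Assumptions 1 and 2, suppose that the parameterization is analytic, $d=0$, and the position samples are exact. Consider the controller (6), (10), (17). For every $h>0$, $m\ge0$ and initial state, torque and velocity are bounded and

$$q(t_k)=q_\star(t_k)\qquad\text{for all sufficiently large }k .$$

*Proof.* Fix a closed-loop solution, and hence its whole torque sequence. Solutions of analytic differential equations depend analytically on parameters and initial states. So the maps $g_j(\zeta):=X_j(\zeta)-q_j$ are real analytic on $\mathcal O$.

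All $\zeta_k$ lie in the compact set $K:=\{\gamma\le\gamma(\zeta_\star)\}$. Cover $K$ by finitely many compact cubes in $\mathcal O$. On each cube, finitely many components of the $g_j$ generate the ideal generated by all of them. Thus there is $j_0$ such that every common zero in $K$ of $g_0,\dots,g_{j_0}$ is a zero of every $g_j$.

For $k\ge j_0+m$, this gives $\varepsilon_k=-g_{k+1}(\zeta_k)=0$. Proposition 1 completes the proof. ∎

## 5 Performance Evaluation

### 5.1 The two-link arm of [3]

For that arm, $R=\operatorname{diag}\{\theta_6,\theta_7\}$ and

$$R+\tfrac12\partial_{\dot q_\star}M=\begin{bmatrix}\theta_6-x&-x/2\\-x/2&\theta_7\end{bmatrix},\qquad x:=\theta_2\,\dot q_{2\star}\sin q_2 .$$

This matrix is positive definite exactly when $x^2+4\theta_7x<4\theta_6\theta_7$. With the reported values $\theta_2=0.083$, $\theta_6=2.288$ and $\theta_7=0.175$, the inequality holds for $|x|\le0.96$.

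Condition (2) therefore holds whenever $|\dot q_{2\star}|\le11$ rad/s, whatever the speed of the first joint. The speed bound reported for the experimental reference in [3] is $8.1$ rad/s. Propositions 2–4 thus apply to that model and reference at every sampling period.

### 5.2 Behavior between samples

The first part of the next result bounds the long-run value of the RMS tracking index used in [3].

**Proposition 5.** Under Assumptions 1 and 2, let $d=0$, and suppose that the held torque is bounded and $e_k\to0$.

1. If $q_\star$ has a bounded third derivative, then
$$\limsup_{t\to\infty}\Big(\frac1t\int_0^t|e|^2ds\Big)^{1/2}\le c\,h^2 ,$$
where $c$ depends only on the robot and the reference.
2. If $q_\star$ is constant, then $q(t)\to q_\star$ and $\dot q(t)\to0$.

*Proof.* By Lemma 1 and (1), the signals $W$, $e$, $\dot q$ and $\ddot q$ are bounded.

For part 1, let $X$ and $Y$ be the upper limits of the RMS values of $e$ and $\dot e$. There is $L$, independent of $h$, such that $|f|\le L$ and $|\dot f|\le L(1+|\dot e|)$.

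Average (4) over $k$, noting that $\tau_k^\top(e_{k+1}-e_k)\to0$. This gives $\rho Y^2\le LY$, so $Y\le L/\rho$. Integrating the last term of (4) by parts before averaging gives instead

$$\rho Y^2\le LX(1+Y)\le L(1+L/\rho)X .$$

The piecewise-linear interpolant of the samples $e_k$ tends to zero together with its derivative. Subtract it from $e$ and apply Wirtinger's inequality on each hold to get $X\le hY/\pi$. Hence
$$X\le \frac{L(1+L/\rho)}{\pi^2\rho}\,h^2 .$$

For part 2, let $u_k$ be the maximum of $|\dot q|$ on the $k$th hold. Since velocity and acceleration are bounded, the dissipated energy $D_k:=\int_{t_k}^{t_{k+1}}\dot q^\top R\dot q\,dt$ satisfies $D_k\ge cu_k^3$. The power balance for the kinetic energy reads

$$T_{k+1}+D_k=T_k+\tau_k^\top(q_{k+1}-q_k)-U(q_{k+1})+U(q_k)=T_k+o(1).$$

Thus $T_{k+1}+cT_{k+1}^{3/2}\le T_k+o(1)$, and taking upper limits gives $T_k\to0$. It follows that $D_k\to0$, and so $u_k\to0$. ∎

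### 5.3 Discussion of the assumptions

Friction cannot be dispensed with. Moreover, on some systems the speed limit (2) is exactly the stability boundary of the sampled zero dynamics.

**Proposition 6.**

1. Let $\ddot q=\tau$ and $q_\star=\eta\cos(\pi t/h)$, with any $\eta>0$. No bounded held torque achieves $e_k\to0$.
2. There are a family of systems satisfying Assumption 1, with $R=\varrho I$, and a reference, such that Assumption 2 holds if and only if $\varrho>1$, and:
   - If $\varrho>1$, then for every $h$ each solution with $e_k\equiv0$ satisfies $(e,\dot e)\to0$.
   - If $0<\varrho<1$, then for all small $h$ the linearization along the reference has solutions under held inputs that vanish at every sample while their velocity grows exponentially.

The proof is in the Appendix. Part 2 does not show that faster references cannot be tracked by some other method. That question remains open.

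### 5.4 Discussion of the computational cost

Each step requires solving the $n$-dimensional problem (6). The three predictors store all past data. The second also integrates over $\Theta$, and the third solves a nonconvex problem exactly. They establish what is achievable, and are not proposed as real-time algorithms.

Proposition 1 does not depend on these choices. Any cheaper continuous predictor with $\limsup|\varepsilon_k|<\eta_0$ gives a tracking error with the same upper limit.

## 6 Conclusions

For fully actuated revolute robots with viscous friction, and references satisfying (2), neither a long sampling period nor a known delay prevents global adaptive tracking at the samples. The sampled power balance reduces the problem to online prediction on a compact set, which needs no excitation. With exact data, this gives asymptotic tracking without a model, a polylogarithmic error count with a parametric model, and finite-time tracking from positions with an analytic model. Two questions remain open: tracking beyond the speed limit, and exact convergence with a predictor of fixed, low cost.

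## Appendix: Proof of Proposition 6

*Part 1.* Under a held torque, $\dot q_{k+1}+\dot q_k=2(q_{k+1}-q_k)/h$. If $e_k\to0$, then

$$(-1)^{k+1}\dot q_{k+1}-(-1)^k\dot q_k\to4\eta/h .$$

So $(-1)^k\dot q_k\to\infty$, and $\tau_k=(\dot q_{k+1}-\dot q_k)/h$ is unbounded.

*Part 2.* Take $q=(x,s)\in\mathbb R^2\times\mathbb R$, $U=0$, $d=0$ and $q_\star(t)=(0,0,t)$. Let the kinetic energy be

$$T=\tfrac12\dot x^\top A(s)\dot x-6\sin(x_1)\,\dot x_2\,\dot s+\tfrac{37}2\dot s^2,$$

where

$$A(s)=\exp(Js)A_0\exp(-Js),\qquad A_0=\begin{bmatrix}3&0\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Since $A\ge I$ and $37>36$, the inertia matrix is positive definite. Also $\partial_{\dot q_\star}M=\operatorname{diag}\{A'(s),0\}$, and $A'(s)$ is orthogonally similar to

$$A'(0)=\begin{bmatrix}0&2\\2&0\end{bmatrix}.$$

Thus (2) holds if and only if $\varrho>1$.

Let $\varrho>1$ and $e_k\equiv0$. Here $C(q,\dot q_\star)\dot q_\star=0$, so $f=R\dot q_\star$ is constant. Inequality (4) becomes $W_{k+1}-W_k\le-(\varrho-1)I_k$, so $\sum I_k<\infty$. By (5) the torque is bounded, and hence so is $\ddot e$. Barbalat's lemma gives $\dot e\to0$, and then $e\to0$.

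Now let $\varrho<1$. The reference is a solution under the constant torque $(0,0,\varrho)$. The $x$-part of the linearization decouples and reads

$$A(t)\ddot x+\big(\dot A(t)-6J+\varrho I\big)\dot x=u, \tag{18}$$

with $u$ constant on each hold.

Impose $x(t_k)=x(t_{k+1})=0$, and put $\xi_k:=\dot x(t_k)$. For small $h$, these conditions determine $u=O(|\xi_k|/h)$ as a linear function of $\xi_k$. On the hold, $\dot x$ is then $O(|\xi_k|)$, and the derivatives of $x$ of orders two to four are $O(|\xi_k|/h)$.

Taylor's formula gives $\ddot x(t_k^+)=-2\xi_k/h+O(|\xi_k|)$. Differentiating (18) then gives

$$x^{(3)}(t_k^+)=\frac2hA^{-1}\big(2\dot A-6J+\varrho I\big)\xi_k+O(|\xi_k|).$$

The trapezoidal rule applied to $\int_{t_k}^{t_{k+1}}\dot x\,dt=0$ yields

$$\xi_k+\xi_{k+1}=\frac{h^2}6x^{(3)}(t_k^+)+O(h^2|\xi_k|).$$

Put $\chi_k:=(-1)^k\exp(-Jt_k)\xi_k$. By the rotational covariance of (18), $\chi_{k+1}=\Phi_h\chi_k$ for a matrix $\Phi_h$ independent of $k$. The last two displays give $\Phi_h=I+h\Lambda+O(h^2)$, where

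$$\Lambda=-J-\tfrac13A_0^{-1}\big(2A'(0)-6J+\varrho I\big)=-\tfrac13A_0^{-1}\begin{bmatrix}\varrho&1\\1&\varrho\end{bmatrix}.$$

Since $\det\Lambda=(\varrho^2-1)/27<0$, the matrix $\Lambda$ has a simple positive eigenvalue. Hence $\Phi_h$ has an eigenvalue larger than one for all small $h$. ∎
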